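# Projected fixed point algorithms need the norm: the complexity of quasi-contractive mappings in an unknown norm

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Lipschitzian self-mappings of the Euclidean ball of ℝᵈ which reduce the distance to their fixed point by a factor 1−γ. Distance is measured in an unknown norm, which lies within a factor 1+δ of the Euclidean norm. We prove that min{1, dδ}/γ evaluations are necessary and sufficient, up to powers of log(1/γ), to locate the fixed point with a small constant accuracy. This holds whenever d and δ/γ exceed constant multiples of fixed powers of log(1/γ). The upper bound is attained by the better of Picard iteration and a projected algorithm. The lower bound holds for all randomized algorithms. Consequently, 2^{Ω(√d)} evaluations can be necessary on problems for which O(d^{5/2}) suffice once the norm is given. The lower bound concerns contraction towards the fixed point, and is not claimed for mappings which contract all pairs of points.

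## 1. Introduction

Throughout, ⟨·,·⟩ and |·| are the Euclidean inner product and norm of ℝᵈ, and B is the closed Euclidean unit ball. Let 0 < γ ≤ δ ≤ 1, and let ‖·‖ be a second norm such that

$$|x|\le\|x\|\le(1+\delta)|x|,\qquad x\in\mathbb R^d.\tag{1.1}$$

We call T : B → B *γ-quasi-contractive* for ‖·‖ if there is x* ∈ B such that

$$\|Tx-x^*\|\le(1-\gamma)\|x-x^*\|,\qquad x\in B.\tag{1.2}$$

Then x* is the unique fixed point of T. Let 𝒬(d,γ,δ) be the class of mappings which are 2-Lipschitzian for |·| and γ-quasi-contractive for some norm satisfying (1.1).

An *algorithm* evaluates T at adaptively chosen points of B and then returns a point of B. It knows d, γ and δ. It may use randomization, exact arithmetic and arbitrary measurable rules. Only evaluations of T are counted.

The iterations of Picard, Mann and Ishikawa [10] can be run without knowing the norm. The shrinking projection methods originating in [13] use the norm to discard regions which contain no fixed point. Our starting point is the following result of Yao, Shahzad, Liou and Zhu.

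**Theorem 1.1.** (Projected Algorithm, [14]) *Let C be a closed convex subset of a Hilbert space. Let T : C → C be an L-Lipschitzian pseudocontraction with a fixed point, where L > 1, and let f : C → C be a Meir-Keeler contraction. Suppose that 0 < a < αₜ ≤ βₜ < b < 1/(√(1+L²)+1). Starting from x₀ ∈ C₀ = C, set*

$$\begin{cases}y_t=(1-\alpha_t)x_t+\alpha_tT\big((1-\beta_t)x_t+\beta_tTx_t\big),\\ C_{t+1}=\{z\in C_t:\|y_t-z\|\le\|x_t-z\|\},\\ x_{t+1}=\operatorname{proj}_{C_{t+1}}f(x_t).\end{cases}\tag{1.3}$$

*Then {xₜ} converges strongly to a fixed point of T.*

**Remark 1.2.** The cuts in (1.3) are valid because yₜ is at least as close as xₜ to every fixed point. No comparison between two arbitrary points is involved. Condition (1.2) is the quantitative form of this property.

In finite dimension, such cuts can replace the order 1/γ of Picard iteration by log(1/γ). For the Euclidean norm this is classical [9, 12]. For other norms it is recent.

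**Theorem 1.3.** (Centerpoint Algorithms, [3, 8]) *Let 1 ≤ p ≤ ∞, and let T be a (1−γ)-contraction of [0,1]ᵈ in the ℓₚ norm. A point x with ‖Tx−x‖ₚ ≤ ε can be found with a number of evaluations polynomial in d, log(1/γ) and log(1/ε).*

Polynomial running time has since been obtained for even p [4] and for every fixed finite p [15]. Polynomial algorithms also exist for contractions in an *unknown inner product norm*; see [4, Section 1.2] and the work cited there.

This raises a natural question. Can one algorithm have the speed of the cutting methods and, like the classical iterations, work without being told the norm?

For the class 𝒬(d,γ,δ) we show that it cannot, and we determine how accurately the norm must be known. Put

$$\Lambda=\log_2(4/\gamma).$$

When d ≥ CΛ² and δ ≥ CγΛ⁶ for an absolute constant C, the complexity of reaching accuracy 1/50 is min{1, dδ}/γ, up to powers of Λ. In this range, an uncertainty δ ≥ 1/d already makes Picard iteration optimal up to logarithmic factors.

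The classical lower bounds of order 1/γ spend a new dimension on each evaluation [11, 12]. Our construction reuses dimensions, and O(Λ²) of them suffice.

## 2. Preliminaries

We need two facts about cuts.

**Lemma 2.1.** ([7]) *A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction 1−1/e of its volume.*

The next lemma is a case of Greenberg's theorem on majority rules. Related centerpoint theorems underlie [3, 8].

**Lemma 2.2.** ([6]) *Let 𝓕 be a finite nonempty family of continuous convex functions on B. There is x ∈ B such that, for every y ∈ B, at most the fraction d/(d+1) of the members ψ of 𝓕 satisfy ψ(y) < ψ(x).*

*Proof.* Suppose not. Then B has a finite open cover {Uᵢ}, with points yᵢ ∈ B and subfamilies 𝓕ᵢ of relative size greater than d/(d+1), such that ψ(yᵢ) < ψ(x) for x ∈ Uᵢ and ψ ∈ 𝓕ᵢ. Refine the cover so that each point lies in at most d+1 sets, and take a subordinate partition of unity {πᵢ}. Brouwer's theorem gives a point x = Σπᵢ(x)yᵢ. The subfamilies with πᵢ(x) > 0 have a common member ψ. Convexity then gives ψ(x) < ψ(x). ∎

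Fix η = 1/100. A *random label* is a uniformly distributed element of {±m^{-1/2}}ᵐ. In particular, it is a unit vector.

**Lemma 2.3.** *Let g be a random label, and let b be a sum of ν independent random labels. For each fixed e ∈ ℝᵐ,*

$$\mathbb P\big(\langle g,e\rangle>\eta|e|\big)\le \exp(-\eta^2m/2),\qquad \mathbb P\big(|b|>2\sqrt\nu\big)\le \exp(-m/2).$$

*Proof.* The first estimate is Hoeffding's inequality. The coordinates of b are √(ν/m) Zᵢ, where the Zᵢ are independent normalized sums of signs. Their even moments are bounded by the Gaussian moments, so 𝔼 exp(Zᵢ²/4) ≤ √2. Hence ℙ(ΣZᵢ² > 4m) ≤ 2^{m/2} exp(−m) ≤ exp(−m/2). ∎

Next we construct a long random walk in a space of small dimension. Its step lengths follow the dyadic pattern of Fenwick's tree [5].

Let k ≥ 0, n = 2ᵏ and κ = k+1. Let E be the orthogonal sum of κ copies of ℝᵐ, called the *levels* 0,…,k. Write h⁽ʲ⁾ for the component of h ∈ E in level j.

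For 0 < s < n, let j(s) be the exponent of 2 in s, and put j(0) = k. For each 0 ≤ s < n, take an independent random label gₛ in level j(s). Define

$$w_j=(j+1)2^j,\qquad I_s=\{s,\dots,s+2^{j(s)}-1\},$$

$$p_t=\sum_{s<t}w_{j(s)}g_s\quad(0\le t\le n),\qquad a_s=\frac1{w_{j(s)}}\sum_{r\in I_s}w_{j(r)}g_r .$$

Any two of the intervals Iₛ are nested or disjoint. If j = j(s), then Iₛ is the disjoint union of {s} and the intervals I_{s+2ⁱ}, i < j. Therefore

$$w_ja_s=w_jg_s+\sum_{i<j}w_ia_{s+2^i}.\tag{2.1}$$

Summing the weights gives

$$w_j-\sum_{i<j}w_i=2^{j+1}-1\ge\max\{1,w_j/\kappa\}.\tag{2.2}$$

For t < n, let Σₜ consist of the indices obtained from t by repeating s ↦ s+2^{j(s)}, including t and stopping before n. Put Σₙ = ∅. The levels of these indices increase strictly, and the intervals Iₛ, s ∈ Σₜ, partition {t,…,n−1}. Hence

$$p_n-p_t=\sum_{s\in\Sigma_t}w_{j(s)}a_s .\tag{2.3}$$

Put Vₜ = Σ_{s∈Σₜ} w_{j(s)}. Passing from Σₜ to Σₜ₊₁ replaces t by the indices t+2ⁱ, i < j(t). By (2.2),

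$$V_t-V_{t+1}\ge\max\{1,w_{j(t)}/\kappa\},\qquad 0\le V_t\le V_0=\kappa n.\tag{2.4}$$

We call the walk *regular* if, for all s and all r ∉ Iₛ,

$$\sum_i|a_s^{(i)}|\le5,\qquad |\langle g_r,a_s\rangle|\le\eta\,|a_s^{(j(r))}|.\tag{2.5}$$

**Lemma 2.4.** *The walk is regular with probability at least 1 − 3n² exp(−η²m/2).*

*Proof.* Let j = j(s). The component of aₛ in level j is gₛ, and the higher components vanish. For i < j, the component aₛ⁽ⁱ⁾ is a sum of 2^{j−i−1} labels, multiplied by wᵢ/wⱼ ≤ 2^{i−j}. By Lemma 2.3, outside an event of probability at most nk exp(−m/2), every s satisfies

$$\sum_i|a_s^{(i)}|\le1+\sqrt2\sum_{l\ge1}2^{-l/2}<5.$$

If r ∉ Iₛ, then gᵣ is independent of aₛ. Thus each instance of the second inequality in (2.5) fails with probability at most 2 exp(−η²m/2). A union bound finishes the proof. ∎

The walk determines a norm on E by

$$N(h)=\max\{\langle\phi,h\rangle:\ |\phi|\le3\kappa,\ \ |\langle\phi,a_s\rangle|\le1\text{ for all }s\}.\tag{2.6}$$

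For a regular walk, (2.3) and (2.5) give

$$N(h)\le3\kappa|h|,\qquad N(p_t-p_n)\le V_t,\qquad |p_t-p_n|\le5V_t.\tag{2.7}$$

Finally, define

$$D_s(h)=\langle g_s,h-p_s\rangle-\eta\,|(h-p_s)^{(j(s))}|.$$

This function depends only on g₀,…,gₛ. A point chosen without knowledge of gₛ is very unlikely to make it positive. The next lemma says that a point which correlates with none of the labels gₜ, gₜ₊₁,… is farther from the end of the walk than pₜ₊₁ is.

**Lemma 2.5.** *Let the walk be regular, and let 0 ≤ t < n. If Dₛ(h) ≤ 1/(4κ) for all s ≥ t, then*

$$N(h-p_n)\ge V_{t+1}+\frac\eta\kappa\max\{1,|h-p_{t+1}|\}.$$

*Proof.* We construct an admissible vector in (2.6), in the manner of the dual certificates of sparse recovery [1].

Put e = h−pₜ. Let uⱼ = e⁽ʲ⁾/|e⁽ʲ⁾|, with uⱼ = 0 if e⁽ʲ⁾ = 0. Put ζⱼ = 3η if j is the level of a member of Σₜ, and ζⱼ = η/κ otherwise. For coefficients cₛ ∈ [0,2], consider

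$$\phi=\sum_{s\in\Sigma_t}c_sg_s-\sum_{j=0}^k\zeta_ju_j .$$

Clearly |φ| ≤ 3κ. Say that s *straddles* t if s < t and t ∈ Iₛ.

(i) Suppose that s does not straddle t. Then Iₛ lies either to the left of t or inside one of the intervals Iᵣ, r ∈ Σₜ. In both cases, Iₛ contains no member of Σₜ other than possibly s. Each level contains at most one member of Σₜ, so (2.5) gives

$$\big|\langle\phi,a_s\rangle-c_s\big|\le(2\eta+3\eta)\sum_i|a_s^{(i)}|\le\tfrac14,\tag{2.8}$$

where cₛ is read as 0 for s ∉ Σₜ.

For s ∈ Σₜ, the difference in (2.8) involves only coefficients of lower levels. We can therefore choose cₛ ∈ [3/4, 5/4], in increasing order of levels, so that

$$\langle\phi,a_s\rangle=1,\qquad s\in\Sigma_t.\tag{2.9}$$

All other indices which do not straddle t then satisfy |⟨φ,aₛ⟩| ≤ 1/4.

(ii) Suppose that s straddles t, and put j = j(s). The members of Σₜ which lie in Iₛ have levels below j. The next member, if there is one, is s+2ʲ, and its level is above j. So j is not the level of a member of Σₜ, and |⟨φ,gₛ⟩| ≤ η/κ. Induction on j, using (i), (2.1) and (2.2), gives

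$$|\langle\phi,a_s\rangle|\le\frac\eta\kappa+\frac1{w_j}\sum_{i<j}w_i\le1.$$

Thus φ is admissible.

If s ∈ Σₜ, all indices in [t,s) have levels below j(s). Hence pₛ and pₜ agree in level j(s), and the hypothesis reads

$$\langle g_s,e\rangle\le\eta|e^{(j(s))}|+\frac1{4\kappa}.$$

By (2.3) and (2.9),

$$\begin{aligned}N(h-p_n)&\ge\langle\phi,p_n-p_t\rangle-\langle\phi,e\rangle\\&=V_t+\sum_j\zeta_j|e^{(j)}|-\sum_{s\in\Sigma_t}c_s\langle g_s,e\rangle\\&\ge V_t+\frac\eta\kappa|e|-\frac12 .\end{aligned}$$

By (2.4), Vₜ − 1/2 ≥ Vₜ₊₁ + w_{j(t)}/(2κ). Since max{1, |h−pₜ₊₁|} ≤ |e| + w_{j(t)}, the assertion follows. ∎

The last lemma lets us combine exponentially many moves with a small Lipschitz constant.

**Lemma 2.6.** *Let q₀,…,q_S be nonnegative L-Lipschitzian functions on a convex set. Suppose that maxₗ qₗ ≥ 1/2 everywhere and S+1 ≤ 2^Λ. Put Z = Σₗ qₗ^Λ and πₗ = qₗ^Λ/Z. Then*

$$\sum_l|\pi_l(x)-\pi_l(x')|\le8\Lambda L|x-x'|.$$

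*Proof.* Differentiate along a segment with unit speed. By Hölder's inequality, almost everywhere,

$$\sum_l|\pi_l'|\le\frac{2\Lambda L}{Z}\sum_lq_l^{\Lambda-1}\le2\Lambda L\,(S+1)^{1/\Lambda}Z^{-1/\Lambda}\le8\Lambda L.$$

Integration gives the result. ∎

## 3. Main results

We begin with the upper bounds. The following algorithm uses the cuts of (1.3) in the Euclidean norm, and compensates for the error in the norm by iterating T. The trial points are centroids, as in the classical center of gravity method [11].

**Algorithm 3.1.** Let 0 < ε ≤ 1, ν = ⌈2δ/γ⌉ and C₀ = B. For t ≥ 0, set

$$\begin{cases}x_t=\text{the centroid of }C_t,\\ y_t=T^\nu x_t,\\ C_{t+1}=\{z\in C_t:|y_t-z|\le|x_t-z|\}.\end{cases}$$

Stop and return xₜ as soon as |xₜ−yₜ| ≤ δε/2.

**Theorem 3.2.** *Let T : B → B satisfy (1.2) for a norm satisfying (1.1), and let 0 < ε ≤ 1.*

*(i) Algorithm 3.1 returns a point within Euclidean distance ε of x\* after at most*

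$$\frac{3\delta}{\gamma}\Big(1+3d\ln\frac{32}{\delta^2\varepsilon}\Big)$$

*evaluations.*

*(ii) If the norm belongs to a given list of K norms, a deterministic algorithm achieves this accuracy with at most*

$$1+(d+1)\Big(\ln K+d\ln\frac{48}{\gamma^2\varepsilon}\Big)$$

*evaluations.*

*Proof.* (i) By (1.1) and (1.2),

$$|y_t-x^*|\le(1+\delta)\exp(-2\delta)\,|x_t-x^*|\le(1-\delta/2)|x_t-x^*|.$$

Thus |xₜ−x*| ≤ (2/δ)|xₜ−yₜ|, which proves the accuracy at termination.

If the algorithm does not stop at step t, then |xₜ−x*| > δε/4. Hence |xₜ−x*| − |yₜ−x*| > δ²ε/8, and the cut retains every point within δ²ε/16 of x*. So all the sets Cₜ contain (1−a)x* + aB, where a = δ²ε/32.

On the other hand, Cₜ₊₁ lies in the half-space ⟨yₜ−xₜ, z−xₜ⟩ ≥ 0. After t cuts, Lemma 2.1 gives aᵈ ≤ (1−1/e)ᵗ, so t ≤ 3d ln(1/a). Each step uses ν ≤ 3δ/γ evaluations.

(ii) Take a Euclidean γ²ε/16-net of B with at most (48/(γ²ε))ᵈ points. Start with the family of all functions ‖· − z‖′, where z is in the net and ‖·‖′ is in the list.

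At each step, evaluate T at the point x supplied by Lemma 2.2. If |x−Tx| ≤ γε/2, return x. This is correct because

$$\gamma|x-x^*|\le\|x-Tx\|\le2|x-Tx|.$$

Otherwise, retain only the functions ψ with ψ(Tx) < ψ(x). In this case ‖x−x*‖ − ‖Tx−x*‖ > γ²ε/4. So the function given by the true norm and a net point nearest to x* is always retained. Each such step multiplies the size of the family by at most d/(d+1), and the bound follows. ∎

Our main theorem is the lower bound.

**Theorem 3.3.** *Suppose that*

$$d\ge10^5\Lambda^2,\qquad 10^{15}\gamma\Lambda^6\le\delta\le1.\tag{3.1}$$

*For every randomized algorithm which makes at most*

$$10^{-21}\,\frac{\min\{1,d\delta\}}{\gamma\Lambda^8}\tag{3.2}$$

*evaluations, there is T ∈ 𝒬(d,γ,δ) with the following property. With probability at least 3/4, the output and all the evaluation points have Euclidean distance at least 1/40 from x\*.*

**Remark 3.4.** The mapping will reveal one random label per evaluation. This device is familiar from lower bounds in optimization [2, 11]. Here the labels can be exponentially more numerous than the dimensions, so the revealed labels soon span the space containing the hidden ones. Lemma 2.5 shows that this does not help the algorithm.

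*Proof.* We first fix the parameters. Let n = 2ᵏ be the largest power of 2 not exceeding 10⁻¹⁵δ/(γΛ⁶). Put κ = k+1 and

$$m=\lceil4\cdot10^4\Lambda\rceil,\qquad M=\Big\lfloor\min\Big\{\frac1\delta,\frac d{10^5\Lambda^2}\Big\}\Big\rfloor,\qquad S=M(n+1)-1,$$

$$\beta=10^{-6}\delta,\qquad R=\frac{4000\kappa^2n}{\sqrt\beta},\qquad \sigma=\frac{\eta\sqrt\beta}{3\kappa^2}.$$

By (3.1), n ≥ 1 and M ≥ 1. Moreover κ ≤ Λ, S+1 ≤ 1/γ and Mm(κ+1) ≤ d. Since S ≥ Mn, the number S is at least (3.2). We may therefore assume that the algorithm makes exactly S evaluations.

We construct T on RB. Passing to x ↦ T(Rx)/R preserves both the Lipschitz constant and (1.2).

**Step 1. The fixed point and the norm.** Decompose ℝᵈ orthogonally as

$$E_1\oplus Y_1\oplus\dots\oplus E_M\oplus Y_M .$$

Each Eᵢ is a copy of E, and each Yᵢ is a copy of ℝᵐ, except that unused coordinates are added to Y_M. For a vector x, we use the following notation:

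- hᵢ(x) and yᵢ(x) are its components in Eᵢ and Yᵢ;
- x_{<i} is its component in the summands preceding Eᵢ;
- x_{>i} is its component in the summands following Eᵢ, beginning with Yᵢ.

In each Eᵢ take a walk as in Section 2, and mark its data with a superscript i. In the first m coordinates of each Yᵢ take a random label fᵢ. All these labels are independent. Put ρᵢ = 20√β R for i < M, and ρ_M = R/20 ≥ 20√β R. Define

$$x^*=(p_n^1,\rho_1f_1,\dots,p_n^M,\rho_Mf_M).$$

Until Step 4, assume that all M walks are regular. By (2.4), (2.7) and Mβ ≤ 10⁻⁶,

$$|x^*|^2\le R^2/400+M(400\beta R^2+25\kappa^2n^2)\le R^2/100.$$

Define

$$F_i(e)=(1+\beta)|e_{>i}|+\sqrt\beta\Big(|e_{<i}|+\frac{N^i(h_i(e))}{3\kappa}\Big),\qquad \|e\|=\max\{|e|,F_1(e),\dots,F_M(e)\}.$$

By (2.7),

$$F_i(e)\le(1+\beta)|e_{>i}|+\sqrt{2\beta}\,|e-e_{>i}|\le(1+2\beta)|e|.\tag{3.3}$$

Thus ‖·‖ is a norm satisfying (1.1), and ‖x−x*‖ ≤ 2R for x ∈ RB.

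We also have

$$|e-e_{>i}|\ge4\sqrt\beta\,|e|\quad\Longrightarrow\quad F_i(e)\le|e|.\tag{3.4}$$

Indeed, take |e| = 1 and put a = |e−e_{>i}| ≥ 4√β. The first inequality in (3.3) gives Fᵢ(e) ≤ 1 + β − a²/2 + √(2β) a ≤ 1.

**Step 2. Tests and targets.** List the labels in the order

$$g^1_0,\dots,g^1_{n-1},f_1,\ g^2_0,\dots,g^2_{n-1},f_2,\ \dots,\ f_M,$$

and call them ω₀,…,ω_S. Write [a] = min{1, max{0,a}}. To each index l we attach a test θₗ(x) and a target zₗ(x).

- If ωₗ = gₜⁱ, put θₗ(x) = [4κ Dₜⁱ(hᵢ(x))]. Obtain zₗ(x) from x by replacing x_{<i} with x*_{<i}, and hᵢ(x) with pₜ₊₁ⁱ.
- If ωₗ = fᵢ, put θₗ(x) = [ρᵢ/2 − |yᵢ(x)−ρᵢfᵢ|]. Obtain zₗ(x) from x by replacing all components up to and including Yᵢ with those of x*.

Both θₗ and zₗ depend only on ω₀,…,ωₗ, and z_S(x) = x*. For the Euclidean norm, θₗ is 5κ-Lipschitzian and x ↦ zₗ(x)−x is nonexpansive.

Let x ∈ RB and l < S, and suppose that θᵣ(x) < 1 for all r ≥ l. We claim that z = zₗ(x) satisfies

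$$\|x-x^*\|-\|z-x^*\|\ge\sigma\max\{1,|x-z|\}.\tag{3.5}$$

Put e = x−x* and e′ = z−x*. Let i be such that ωₗ lies in Eᵢ ⊕ Yᵢ. The tests attached to fᵢ and f_M are smaller than 1, so

$$|y_i(e)|\ge\rho_i/2-1\ge8\sqrt\beta R,\qquad |y_M(e)|\ge R/40-1\ge R/50.\tag{3.6}$$

*Case 1.* ωₗ = gₜⁱ. Put τ = |e_{>i}| and V = Vₜ₊₁. By (3.6) and (2.4),

$$\tau\ge R/50\ge80\kappa V/\sqrt\beta .$$

We have e′_{<i} = 0, hᵢ(e′) = pₜ₊₁ⁱ − pₙⁱ and e′_{>i} = e_{>i}. Hence |e′|² ≤ τ² + 25V² ≤ 4R², and

$$(1+\beta)|e'|\le(1+\beta)\tau+\frac{25V^2}{\tau}\le(1+\beta)\tau+\frac{\sqrt\beta\,V}{3\kappa}=:A.$$

We bound each Fᵣ(e′) by A.

- For r < i, we have Fᵣ(e′) = (1+β)|e′| ≤ A.
- For r = i, the bound follows from (2.7).
- For r > i, (3.6) gives |e′−e′_{>r}| ≥ |yᵢ(e)| ≥ 4√β|e′|. So Fᵣ(e′) ≤ |e′| ≤ A by (3.4).

Thus ‖e′‖ ≤ A.

The assumption on the tests gives Dₛⁱ(hᵢ(x)) < 1/(4κ) for all s ≥ t. By Lemma 2.5,

$$\|e\|\ge F_i(e)\ge A+\sqrt\beta\,|e_{<i}|+\sigma\max\{1,|h_i(x)-p^i_{t+1}|\}.$$

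Since |x−z| ≤ |e_{<i}| + |hᵢ(x)−pₜ₊₁ⁱ| and σ ≤ √β, we obtain (3.5).

*Case 2.* ωₗ = fᵢ. Put a = |x−z|. Then |e|² = |e′|² + a², and (3.6) gives a ≥ max{1, 4√β|e|}. By (3.3),

$$\|e\|-\|e'\|\ge|e|-|e'|-2\beta|e|\ge\frac{a^2}{2|e|}-2\beta|e|\ge\frac32\sqrt\beta\,a .$$

This proves (3.5) in the second case.

Inequality (3.5) also holds for z = 0 whenever |x| ≥ R/2. Indeed, |x*| ≤ R/10, and so

$$\|x-x^*\|-\|x^*\|\ge|x|-3|x^*|\ge\tfrac25|x|.$$

**Step 3. The mapping.** Put Θ₋₁ = 1 and Θₗ = max_{r≥l} θᵣ for 0 ≤ l ≤ S. Define

$$q_l=\min\{\Theta_{l-1},1-\Theta_l\}\quad(0\le l<S),\qquad q_S=\Theta_{S-1}.$$

These functions are 5κ-Lipschitzian. At every point, one of them is at least 1/2: take the first l < S with Θₗ ≤ 1/2, or take l = S if there is none. Let πₗ be the weights of Lemma 2.6.

Let Q(u) = u/max{1,|u|} be the Euclidean projection onto B. Put χ(x) = [|x|−R/2] and λ = 1/(50Λκ). Define

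$$v(x)=(1-\chi(x))\sum_{l=0}^S\pi_l(x)\,Q(z_l(x)-x)+\chi(x)\,Q(-x),\qquad Tx=x+\lambda v(x).\tag{3.7}$$

If |x| ≤ R/2+1, then |Tx| ≤ R because |v(x)| ≤ 1. Otherwise, Tx = (1−λ/|x|)x. So T maps RB into itself. By Lemma 2.6, v has Lipschitz constant at most 40Λκ+3. Hence T is 2-Lipschitzian.

Next we verify (1.2). The point x+v(x) is a convex combination of points

$$x+Q(z-x)=x+\frac{z-x}{\max\{1,|z-x|\}}.$$

If l < S and πₗ(x) > 0, then Θₗ(x) < 1. If χ(x) > 0, then |x| > R/2. By Step 2, every target z with positive weight therefore either satisfies (3.5) or equals x*.

In the first case, convexity of the norm gives ‖x+Q(z−x)−x*‖ ≤ ‖x−x*‖ − σ. In the second case, the distance to x* is multiplied by at most 1−1/(2R). Since ‖x−x*‖ ≤ 2R and σ ≤ 1, the factor is at most 1−σ/(2R) in both cases. It follows that

$$\|Tx-x^*\|\le\Big(1-\frac{\lambda\sigma}{2R}\Big)\|x-x^*\|.$$

By the choice of n,

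$$\frac{\lambda\sigma}{2R}=\frac{10^{-8}\delta}{1.2\cdot10^6\,\Lambda\kappa^5n}\ge\frac{10^{-15}\delta}{\Lambda^6n}\ge\gamma .$$

Thus, after rescaling, T belongs to 𝒬(d,γ,δ) whenever the walks are regular.

**Step 4. One label per evaluation.** Formula (3.7) defines a self-mapping of RB for every choice of labels, regular or not.

For 0 ≤ l < S, define Tₗ by the same formula, with θₗ,…,θ_S replaced by zero. In this formula qᵣ = 0 for all r > l. Consequently Tₗ depends only on ω₀,…,ωₗ, and

$$T_lx=Tx\quad\text{whenever }\theta_r(x)=0\text{ for all }r\ge l.\tag{3.8}$$

Choose the labels independently of the random seed of the algorithm. Consider the auxiliary run in which the evaluation at xₗ is answered by Tₗxₗ, for l = 0,…,S−1. The rules of the algorithm may be extended arbitrarily to answers inconsistent with the class. Denote the output by x_S.

In this run, xₗ depends only on the seed and on ω₀,…,ωₗ₋₁. Fix r ≥ l, and condition on the seed and on ω₀,…,ωᵣ₋₁.

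- If ωᵣ = gₜⁱ, then θᵣ(xₗ) > 0 means ⟨ωᵣ,u⟩ > η|u|. Here u = (hᵢ(xₗ)−pₜⁱ)^{(j(t))} is fixed by the conditioning.
- If ωᵣ = fᵢ, put u = yᵢ(xₗ), which is again fixed. Then θᵣ(xₗ) > 0 means |u−ρᵢfᵢ| < ρᵢ/2. This implies ⟨ωᵣ,u⟩ > ρᵢ/2 > |u|/3 ≥ η|u|.

In both cases, Lemma 2.3 gives

$$\mathbb P\big(\theta_r(x_l)>0\big)\le\exp(-\eta^2m/2)\le\exp(-2\Lambda)\le(\gamma/4)^2 .$$

Let 𝒢 be the event that all walks are regular and θᵣ(xₗ) = 0 for all 0 ≤ l ≤ r ≤ S. By Lemma 2.4 and S+1 ≤ 1/γ,

$$1-\mathbb P(\mathcal G)\le\big(3Mn^2+(S+1)^2\big)(\gamma/4)^2\le\tfrac14 .$$

On 𝒢, induction with (3.8) shows that the auxiliary run coincides with the true run on T. Moreover, θ_S(xₗ) = 0 gives

$$|x_l-x^*|\ge\rho_M/2=R/40,\qquad l=0,\dots,S.$$

By averaging, there is a fixed choice of labels for which 𝒢 has probability at least 3/4 over the seed. Its walks are necessarily regular. The corresponding mapping, rescaled to B, has the required property. ∎

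Theorems 3.2 and 3.3 have the following consequences.

**Corollary 3.5.** *Assume (3.1). Let n\* be the least number of evaluations with which a randomized algorithm can return, for every T ∈ 𝒬(d,γ,δ), a point within Euclidean distance 1/50 of x\* with probability at least 1/2. There are absolute constants c, C > 0 such that*

$$\frac c{\Lambda^8}\cdot\frac{\min\{1,d\delta\}}\gamma\ \le\ n^*\ \le\ C\Lambda\cdot\frac{\min\{1,d\delta\}}\gamma .$$

*The upper bound is attained by Picard iteration if δ ≥ 1/d, and by Algorithm 3.1 if δ ≤ 1/d.*

*Proof.* The lower bound is Theorem 3.3. For the upper bound, use |Tᵗ0−x*| ≤ 2(1−γ)ᵗ when δ ≥ 1/d. Otherwise use Theorem 3.2(i), noting that δ ≥ γ. ∎

**Corollary 3.6.** *For sufficiently large d, put γ = 4·2^{−√(d/10⁵)} and δ = √γ. On 𝒬(d,γ,δ), every randomized algorithm needs 2^{Ω(√d)} evaluations in the worst case to achieve either*

$$|x-x^*|\le1/50\qquad\text{or}\qquad|x-Tx|\le\gamma/100$$

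*with probability at least 1/2. If the norm is given, O(d^{5/2}) evaluations suffice for both tasks. In particular, no algorithm for the classes 𝒬(d,γ,δ) reaches accuracy ε with a number of evaluations polynomial in d, log(1/γ) and log(1/ε).*

*Proof.* Here Λ = √(d/10⁵). So (3.1) holds for large d, and (3.2) is 2^{Ω(√d)}. Since γ|x−x*| ≤ 2|x−Tx|, a solution of the second task also solves the first. This gives both lower bounds.

Conversely, |x−Tx| ≤ 3|x−x*|. Apply Theorem 3.2(ii) with K = 1 and ε = γ/300. ∎

**Remark 3.7.** The proof of Theorem 3.3 uses a list of K ≤ 2^{m(S+1)} norms and forces more than S evaluations. Hence the term ln K in Theorem 3.2(ii) is necessary, up to a factor O(dΛ).

**Remark 3.8.** The upper bounds apply in particular to Banach contractions. The mappings (3.7) are Lipschitzian and satisfy the comparison with the fixed point on which the cuts in (1.3) rest. We do not assert that they satisfy ‖Tx−Ty‖ ≤ ‖x−y‖ for all pairs x, y. Whether polynomially many evaluations suffice for Banach contractions in an arbitrary unknown norm is not decided here.

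## References

[1] E. J. Candès, T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory, 51 (2005), 4203–4215.

[2] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program., 184 (2020), 71–120.

[3] X. Chen, Y. Li, M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, Proc. 56th ACM Symposium on Theory of Computing, 2024.

[4] C. Daskalakis, G. Farina, B. H. Zhang, Polynomial-time computation of ℓₚ-contraction fixed points for even p, arXiv:2607.23863 (2026).

[5] P. M. Fenwick, A new data structure for cumulative frequency tables, Software Pract. Exper., 24 (1994), 327–336.

[6] J. Greenberg, Consistent majority rules over compact sets of alternatives, Econometrica, 47 (1979), 627–636.

[7] B. Grünbaum, Partitions of mass-distributions and of convex bodies by hyperplanes, Pacific J. Math., 10 (1960), 1257–1261.

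[8] S. Haslebacher, J. Lill, P. Schnider, S. Weber, Query-efficient fixpoints of ℓₚ-contractions, Proc. 66th IEEE Symposium on Foundations of Computer Science, 2025.

[9] Z. Huang, L. Khachiyan, K. Sikorski, Approximating fixed points of weakly contracting mappings, J. Complexity, 15 (1999), 200–213.

[10] S. Ishikawa, Fixed points by a new iteration method, Proc. Amer. Math. Soc., 44 (1974), 147–150.

[11] A. S. Nemirovsky, D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[12] K. Sikorski, Optimal Solution of Nonlinear Equations, Oxford University Press, 2001.

[13] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl., 341 (2008), 276–286.

[14] Y. Yao, N. Shahzad, Y. C. Liou, L. J. Zhu, A projected fixed point algorithm with Meir-Keeler contraction for pseudocontractive mappings, J. Nonlinear Sci. Appl., 10 (2017).

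[15] Polynomial-time fixed-point computation in every fixed ℓₚ norm, preprint, arXiv:2612.20066 (2026).
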